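# The Price of a Graph: Sharp Reductions for Learning on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** No graph approximates the cuts of a hyperedge of size $r$ within a factor smaller than $r/4$. We show that, measured by the number of labels needed for learning, the loss is only an absolute constant. Every hypergraph has a graph, computable in polynomial time, on which total variation interpolation has optimal label complexity, up to a constant, for all total variation balls of the hypergraph. For arbitrary symmetric submodular hyperedges the optimal loss is $\Theta(\sqrt{\log r})$. The main step is a tight spanning tree packing theorem for symmetric submodular functions. We also give a graph reduction for the non-convex class of binary labelings with small cut.

## 1 Introduction

A basic question in learning with higher-order relations is whether they can be replaced by pairwise ones. Two positions have been taken. The first turns the hypergraph into a graph by clique or star expansion [2, 26]. The second keeps the hypergraph, because no graph has the same cuts [15]. This led Hein, Setzer, Jost and Rangapuram [14] to the total variation on hypergraphs, and later authors to general submodular hyperedges [18, 25]. However, a learner does not have to reproduce cut values. It only needs a class of functions which contains the target and can be learned from few labels.

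In this paper, we determine what it costs to require that this class be defined by a graph. In Section 2, we prove an inequality for symmetric submodular functions which controls all scales of a cut metric at once. It yields the tree packing theorem of Section 3. In Section 4, we deduce the main result: every total variation ball lies in a graph total variation ball whose label complexity is larger by a factor of

- $O(1)$ for hypergraph cuts, and
- $O(\sqrt{\log r})$ for symmetric submodular hyperedges of size at most $r$.

Binary labelings with small cut can be much easier to learn than the convex ball around them. We reduce them to graphs by a different argument in Section 5. In Section 6, we show that the factor $\sqrt{\log r}$ is optimal, even with auxiliary vertices, and that the clique expansion can lose a factor $\Omega(r)$. All reductions concern noiseless labels and the worst case over a class. An example shows that individual labelings can be much easier than this worst case.

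Prediction by minimum cuts and by random spanning trees is well studied on graphs [5, 6, 16]. Error bounds for symmetric submodular functions with chosen labels appear in [12]. Our construction for hypergraph cuts adapts classical tree packings [8, 10, 24]. These rely on the connected components left after deleting edges, a notion which a general submodular function lacks.

In its place we use Gaussian comparison in the supermodular order [19], which Adamczyk, Ueltzen and Vondrák [1] use in their work on universal sets. Bounding a single value of a submodular function by its values on a separating family is a problem of that kind, going back to Razborov [22]. We claim no novelty for such single-scale estimates, or for the existence of a gap in them. The new point of Section 2 is that all scales together cost no more than one.

## 2 The Total Variation of Cut Functions

We first fix the class of regularizers and then prove the inequality on which the reduction rests.

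### 2.1 Hypergraphs, Graphs and Cut Functions

Let $|V|=n\ge2$ and $\overline C=V\setminus C$. A **cut function** is a submodular $F:2^V\to\mathbb R$ with $F(\emptyset)=0$ and $F(C)=F(\overline C)$. Such a function is non-negative. It has **rank** at most $r$ if $F(C)=\sum_{e\in E}F_e(C\cap e)$, where each $F_e$ is a cut function on a set $e$ with $2\le|e|\le r$.

The main example is the hypergraph cut $\mathrm{cut}_H$ of $H=(V,E,w)$ with $w>0$. Here $F_e$ equals $w_e$ on all non-empty proper subsets of $e$. A graph on $e$ cannot approximate this function well. If its total weight is $W$, it has a singleton cut of value at most $2W/|e|$ and another cut of value at least $W/2$.

As in [14], the **total variation** is the Lovász extension
$$\mathrm{TV}_F(f)=\int_{\mathbb R}F(\{f>\theta\})\,d\theta .$$
It is a seminorm, is invariant under adding constants, and satisfies $\mathrm{TV}_F(f\vee f')+\mathrm{TV}_F(f\wedge f')\le \mathrm{TV}_F(f)+\mathrm{TV}_F(f')$; see [3]. We use the subscripts $H$ and $G$ for hypergraph and graph cuts. In particular, $\mathrm{TV}_H(f)=\sum_e w_e(\max_ef-\min_ef)$.

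The **atoms** of sets $C_1,\dots,C_t$ are the classes of vertices which no $C_i$ separates.

### 2.2 A Margin Inequality

The first lemma is the Sudakov–Fernique form of the comparison in [19]. We include the standard proof.

**Lemma 2.1.** *Let $X,Y$ be centered Gaussian vectors in $\mathbb R^V$ with $\mathbb E(X_x-X_y)^2\le\mathbb E(Y_x-Y_y)^2$ for all $x,y$. Then $\mathbb E\,\mathrm{TV}_F(X)\le\mathbb E\,\mathrm{TV}_F(Y)$ for every cut function $F$.*

*Proof.* Let $\varphi$ be the convolution of $\mathrm{TV}_F$ with $N(0,\varepsilon I)$. It is smooth with bounded first and second derivatives. Submodularity gives $\partial_{xy}\varphi\le0$ for $x\ne y$, and invariance under constants gives $\sum_y\partial_{xy}\varphi=0$. Take $X,Y$ independent and put $Z_s=\sqrt{1-s}\,X+\sqrt s\,Y$. Gaussian integration by parts yields
$$\frac d{ds}\mathbb E\varphi(Z_s)=-\frac14\sum_{x\ne y}\big(\mathbb E(Y_x-Y_y)^2-\mathbb E(X_x-X_y)^2\big)\,\mathbb E\,\partial_{xy}\varphi(Z_s)\ge0 .$$
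Integrate over $s\in[0,1]$ and let $\varepsilon\to0$. ∎

Below, $\gamma,\gamma_1,\gamma_2,\dots$ are independent standard Gaussians. Comparing $\gamma\mathbf 1_U$ with $\sum_i\gamma_i\mathbf 1_{C_i}$ and using the triangle inequality gives a form of Razborov's bound [22]:
$$F(U)\le\sum_{i=1}^tF(C_i)\qquad\text{for every union $U$ of atoms of }C_1,\dots,C_t.\tag{1}$$

The next lemma removes from $F$ the part that has been spent on a set $U$.

**Lemma 2.2.** *For a cut function $F$ and $U\subseteq V$, let*
$$F^U(C)=\tfrac12\big[F(C\cap U)+F(C\cup U)+F(C\cap\overline U)+F(C\cup\overline U)\big]-F(U).$$
*Then $F^U$ is a cut function and $F^U\ge F-F(U)$. Moreover, for all $f$ and $a\ge0$,*
$$\tfrac12\big[\mathrm{TV}_F(f+a\mathbf 1_U)+\mathrm{TV}_F(f-a\mathbf 1_U)\big]\ge aF(U)+\mathrm{TV}_{F^U}(f).$$

*Proof.* Each of the four terms in the bracket is submodular in $C$. Complementing $C$ permutes them, and $F^U(\emptyset)=0$. Submodularity shows that the two intersection terms sum to at least $F(C)$, and so do the two union terms. This proves the first two claims.

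For the last claim, assume $f\in[0,R]^V$. By the triangle inequality, $\mathrm{TV}_F(f+a\mathbf 1_U)-aF(U)$ is non-increasing in $a$. For $a\ge R$, listing the level sets shows that it equals
$$\int_0^R\big[F(\{f>\theta\}\cup U)+F(\{f>\theta\}\cap U)-F(U)\big]\,d\theta .$$
So this integral is a lower bound for every $a\ge0$. The function $f-a\mathbf 1_U$ differs from $f+a\mathbf 1_{\overline U}$ by a constant. Averaging the bounds for $U$ and $\overline U$ gives the claim. ∎

**Definition 2.1.** For a finite non-negative measure $\nu$ on $2^V$, let $\rho_\nu(x,y)$ be the measure of the sets separating $x$ from $y$. A set $U$ has **margin** $\delta$ if $\rho_\nu(x,y)\ge\delta$ for all $x\in U$ and $y\notin U$.

**Theorem 2.1.** *Let $F$ be a cut function on $r\ge2$ vertices, and let $J(\delta)$ be the largest value of $F$ on a set with margin $\delta$. Then*
$$\int_0^\infty J(\delta)\,d\delta\le100\sqrt{\ln r}\,\sum_C\nu(C)F(C).$$

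*Proof.* By scaling, we may assume that $\nu$ is a probability measure. Put $\kappa=\mathbb E_\nu F$, $m=\lceil8\ln r\rceil$ and $\psi(h)=m(1-\mathrm e^{-h/m})$.

Draw a list of $t$ independent sets $C_i$ from $\nu$, and let $h(x,y)$ count those separating $x$ from $y$. Given the list, let $X$ be centered Gaussian with covariance $\frac m2\mathrm e^{-h(x,y)/m}$. This kernel is positive semidefinite, being a product of one such kernel per set. The squared increments of $X$ have mean $\psi(h(x,y))$.

Define $\phi_F(t)=\mathbb E\,\mathrm{TV}_F(X)$, averaging also over the list. Since $\psi(h)\le h$, comparison with $\sum_i\gamma_i\mathbf 1_{C_i}$ gives $\phi_F(t)\le t\kappa$.

*Doubling the list.* We claim that for every cut function $F$, if $U$ has margin $\delta$ and $t\delta\ge2m$, then
$$2\phi_F(t)\ge\phi_{F^U}(2t)+\tfrac14\sqrt m\,F(U).\tag{2}$$
Take two independent lists of length $t$, with counts $h',h''$ and conditionally independent vectors $X',X''$. Let $X$ be the vector of the concatenated list. Let $\mathcal E$ be the event that $h',h''\ge m$ on all pairs separated by $U$.

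For one such pair and one list, the Chernoff bound gives failure probability at most $\mathrm e^{-m/4}\le r^{-2}$. There are at most $r^2/4$ pairs, so $\Pr(\mathcal E)\ge\frac12$. Put $\sigma=(1-1/\mathrm e)\sqrt m$ on $\mathcal E$ and $\sigma=0$ otherwise. The identity
$$\psi(h')+\psi(h'')=\psi(h'+h'')+m(1-\mathrm e^{-h'/m})(1-\mathrm e^{-h''/m})$$
shows that the increments of $X'+X''$ dominate those of $X+\sigma\gamma\mathbf 1_U$. Given the lists, the triangle inequality and Lemmas 2.1 and 2.2 therefore yield
$$\mathbb E\,\mathrm{TV}_F(X')+\mathbb E\,\mathrm{TV}_F(X'')\ge\mathbb E\,\mathrm{TV}_F(X+\sigma\gamma\mathbf 1_U)\ge\mathbb E\,\mathrm{TV}_{F^U}(X)+\sigma\sqrt{2/\pi}\,F(U).$$
Since $(1-1/\mathrm e)\sqrt{2/\pi}>\frac12$, averaging over the lists proves (2).

*Summing over the scales.* For $j\ge1$, let $U_j$ attain $J(2^{-j})$ and put $t_j=2^{j+1}m$. Define $F_1=F$, $F_{j+1}=(F_j)^{U_j}$ and $a_j=F_j(U_j)\ge0$. Apply (2) to $F_j$ and divide by $t_{j+1}$:
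$$\frac{\phi_{F_j}(t_j)}{t_j}-\frac{\phi_{F_{j+1}}(t_{j+1})}{t_{j+1}}\ge\frac{2^{-j}a_j}{16\sqrt m}.$$
The left sides telescope, so $\sum_j2^{-j}a_j\le16\sqrt m\,\kappa$. Lemma 2.2 gives $F_j\ge F-\sum_{i<j}a_i$, and hence $F(U_j)\le\sum_{i\le j}a_i$. The function $J$ is non-increasing and vanishes for $\delta>1$. Thus
$$\int_0^\infty J\le\sum_j2^{-j}F(U_j)\le2\sum_i2^{-i}a_i\le32\sqrt m\,\kappa\le100\sqrt{\ln r}\,\kappa .\qquad∎$$

## 3 Packing Spanning Trees

A **tree mixture** is a weighted graph which is a convex combination of spanning trees of the complete graph on $V$. For a partition $\mathcal P$ of $V$, let $M_F(\mathcal P)$ be the largest value of $F$ on a union of parts. Set $\alpha=1$ if $F$ is a hypergraph cut, and $\alpha=100\sqrt{\ln r}$ for any other cut function of rank at most $r$.

The theorem of Nash-Williams and Tutte [20] packs spanning trees into a graph in which every partition is expensive. The following is its fractional counterpart for cut functions.

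**Theorem 3.1.** *Let $b,\lambda\ge0$, and suppose that $|\mathcal P|-1\le b+\lambda M_F(\mathcal P)$ for every partition $\mathcal P$. Then there is a tree mixture $G$ with*
$$\mathrm{cut}_G(C)\le b+\alpha\lambda F(C)\qquad\text{for all }C\subseteq V.$$
*If $F=\mathrm{cut}_H$, a single graph $G_H$ works for all admissible $(b,\lambda)$, and it can be computed in polynomial time.*

*Proof.* *General cut functions.* Let $\mathcal G_e$ be the set of non-negatively weighted graphs $G_e$ on $e$ with $\mathrm{cut}_{G_e}\le F_e$. It suffices to find a tree mixture which is edgewise at most $z+\alpha\lambda\sum_eG_e$, where $G_e\in\mathcal G_e$ and $z\ge0$ has total weight at most $b$.

By convex separation, such a mixture exists if all edge lengths $c\ge0$ with $\max c=1$ satisfy
$$\mathrm{MST}(c)\le b+\alpha\lambda\sum_e\max_{G_e\in\mathcal G_e}\langle c,G_e\rangle,\tag{3}$$
where $\mathrm{MST}(c)$ is the length of a minimum spanning tree. By linear programming duality, the maximum for $e$ equals $\sum_C\nu_e(C)F_e(C)$ for a measure $\nu_e$ on $2^e$ with $\rho_{\nu_e}\ge c$ on pairs in $e$.

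Let $\mathcal P_\delta$ consist of the components of the graph of pairs with $c_{xy}<\delta$. Kruskal's algorithm shows that
$$\mathrm{MST}(c)=\int_0^1(|\mathcal P_\delta|-1)\,d\delta.\tag{4}$$
If $U$ is a union of parts of $\mathcal P_\delta$, then $U\cap e$ has margin $\delta$ for $\nu_e$. Thus $M_F(\mathcal P_\delta)\le\sum_eJ_e(\delta)$, where $J_e$ is the function of Theorem 2.1 for $F_e$ and $\nu_e$. By the hypothesis, (4) is at most $b+\lambda\sum_e\int J_e$. Theorem 2.1 now gives (3).

*Hypergraph cuts.* Form the multigraph with one edge $xy$ of label $e$ for every hyperedge $e$ and every pair $x,y\in e$. For a random maximal forest of this multigraph, let $u_e$ be the expected number of edges of label $e$. Choose the distribution to minimize $\sum_eu_e^2/w_e$. Join the components of $H$ by $q$ fixed edges, so that each forest becomes a spanning tree. Let $G_H$ be the resulting mixture.

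The vector $u$ is a lexicographically optimal polymatroid base [10]. Both $u$ and its decomposition into forests are computable in polynomial time [10, 11].

By first-order optimality, each forest in the support has minimum length for the lengths $u_e/w_e$. Let $E_\lambda=\{e:u_e>\lambda w_e\}$, and let $\mathcal P$ consist of the components of $(V,E\setminus E_\lambda)$. Each forest spans these components using labels outside $E_\lambda$, so $q+u(E_\lambda)=|\mathcal P|-1$. Also $M_H(\mathcal P)\le w(E_\lambda)$. Therefore
$$\mathrm{cut}_{G_H}(C)\le q+\sum_{e\text{ cut by }C}u_e\le\lambda\,\mathrm{cut}_H(C)+q+u(E_\lambda)-\lambda w(E_\lambda)\le\lambda\,\mathrm{cut}_H(C)+b.\qquad∎$$

Every non-trivial cut of a tree mixture has weight at least one. The strong thin tree theorem announced in [21] would therefore replace $G$ by a single tree at a further constant factor. We do not use this below.

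## 4 Semi-supervised Learning

For $k>0$, consider the ball
$$B_F(k)=\{f\in[0,1]^V:\mathrm{TV}_F(f)\le k\}.$$
Vertices $x_0,x_1,\dots,x_\ell$ are drawn independently from a distribution $\mu$. A possibly randomized learner knows $\mu$, sees $x_1,\dots,x_\ell$ with their values under $f$, and outputs $\hat f$.

**Definition 4.1.** The **minimax error** and the **label complexity** of a class $B$ are
$$R(B,\mu,\ell)=\inf_{\text{learner}}\ \sup_{f\in B}\mathbb E|\hat f_{x_0}-f_{x_0}|,\qquad\Lambda(B)=\sup_{\mu,\ \ell\ge0}(\ell+1)R(B,\mu,\ell).$$

**Lemma 4.1.** *Every partition $\mathcal P$ satisfies $|\mathcal P|\le6\Lambda(B_F(k))\,\big(1+M_F(\mathcal P)/k\big)$.*

*Proof.* Put $p=|\mathcal P|$ and $a=k/(k+M_F(\mathcal P))$. Let $f=a\mathbf 1_U\in B_F(k)$, where $U$ is a uniformly random union of parts. Let $\mu$ be uniform on one representative per part, and take $\ell=p-1$. With probability at least $1/\mathrm e$, the vertex $x_0$ is unlabeled. In that case every learner has expected error at least $a/2$. Thus $\Lambda\ge pa/(2\mathrm e)\ge pa/6$. ∎

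**Total variation interpolation** outputs any minimizer of $\mathrm{TV}_F$ among the functions in $[0,1]^V$ which agree with the labels. This is the method of [14] for $p=1$ with hard constraints.

Let $d_F(s)$ be the VC dimension of $\{C:F(C)\le s\}$. The next proof is a leave-one-out argument as in [13]. Related statements for graphs and hypergraphs are in [16, 4].

**Lemma 4.2.** *For every $\mu$ and $f\in[0,1]^V$, total variation interpolation has expected error at most*
$$\frac2{\ell+1}\int_0^1d_F\big(F(\{f>\theta\})\big)\,d\theta .$$
*For a tree mixture $G$ we have $d_G(s)\le1+4s$, so the error is at most $(2+8\,\mathrm{TV}_G(f))/(\ell+1)$.*

*Proof.* For $Y\subseteq Z\subseteq V$, let $F_Z(Y)=\min\{F(C):C\cap Z=Y\}$. This function is submodular in $Y$. Let $L$ be the labeled set. By submodularity, the smallest sets attaining $F_L(L\cap\{f>\theta\})$ are nested in $\theta$, so they are the level sets of an interpolant. Hence almost every level set of $\hat f$ attains this minimum too.

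The absolute error is the integral of the errors of the level sets. So fix $C=\{f>\theta\}$, and put $Z=\{x_0,\dots,x_\ell\}$ and $Y=C\cap Z$. Call $z\in Z$ critical if $F_Z(Y\triangle\{z\})\le F_Z(Y)$. If a minimizer misclassifies $x_0$, then $x_0$ is critical and occurs only once in the sample. By exchangeability, this has probability at most the expected number of critical points divided by $\ell+1$.

Let $A$ be a set of critical points which lie all inside $Y$ or all outside $Y$. Submodularity gives
$$F_Z(Y\triangle A)-F_Z(Y)\le\sum_{z\in A}\big(F_Z(Y\triangle\{z\})-F_Z(Y)\big)\le0.$$
So the critical points on each side are shattered by sets of value at most $F(C)$. There are thus at most $2d_F(F(C))$ critical points, which proves the first claim.

Now let $X$, with $|X|\ge2$, be shattered by sets with $\mathrm{cut}_G\le s$. Label $X$ uniformly at random. An Euler tour of a spanning tree uses each edge twice and orders $X$ cyclically, with $|X|/2$ label changes in expectation. Any extension of the labels therefore cuts at least $|X|/4$ tree edges in expectation. Averaging over the trees gives $s\ge|X|/4$. ∎

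We can now prove the main result.

**Theorem 4.1.** *For every cut function $F$ and every $k>0$, there are a tree mixture $G$ and a radius $k'$ with*
$$B_F(k)\subseteq B_G(k')\qquad\text{and}\qquad\Lambda(B_G(k'))\le96\,\alpha\,\Lambda(B_F(k)).$$
*Total variation interpolation on $G$ achieves this bound. For a hypergraph cut, $\alpha=1$ and $G=G_H$ does not depend on $k$.*

*Proof.* Write $\Lambda=\Lambda(B_F(k))$. By Lemma 4.1, Theorem 3.1 applies with $b=6\Lambda-1\ge0$ and $\lambda=6\Lambda/k$. Integrating over level sets shows that every $f\in B_F(k)$ satisfies
$$\mathrm{TV}_G(f)\le b+\alpha\lambda k\le12\alpha\Lambda-1=:k'.$$
Lemma 4.2 gives $\Lambda(B_G(k'))\le2+8k'\le96\alpha\Lambda$. ∎

Thus no method, including those based on the functionals $\Omega_{H,p}$ of [14], improves by more than a factor $96$ on the label complexity which one fixed graph method achieves for $B_H(k)$.

The quantity $\Lambda$ involves the worst $\mu$. For a prescribed distribution and sample size, such as uniform sampling from $V$, there is a reduction with logarithmic loss and no dependence on $n$ or $r$.

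**Proposition 4.1.** *Let $\ell\ge1$ and $R=R(B_F(k),\mu,\ell)>0$. Put $A=\min\{1,32R\ln(4\ell)\}$ and $\varepsilon=A\ln(\mathrm e/A)$. There is a graph $G$ with $B_F(k)\subseteq B_G(\varepsilon)$ and $R(B_G(\varepsilon),\mu,\ell)\le\varepsilon$.*

*Proof.* Consider randomized rules which choose an index $i\ge1$ from $(x_0,\dots,x_\ell)$ alone and predict $f_{x_i}$. The error of such a rule is exactly $\mathrm{TV}_G(f)$, where $G_{xy}=\Pr(\{x_0,x_i\}=\{x,y\})$. So we need a rule with error at most $\varepsilon$ on the polytope $B_F(k)$.

By the minimax theorem, it suffices to treat a fixed distribution of $f$. Let $\nu$ be the law of $\{f>\theta\}$ with $\theta$ uniform in $[0,1]$, so that $\mathbb E_\nu F\le k$. The nearest neighbor rule for $\rho_\nu$ has error $\mathbb ED$, where $D=\min_{i\ge1}\rho_\nu(x_0,x_i)\le1$.

Fix $\delta\in(0,1]$ and draw $t=\lceil\ln(4\ell)/\delta\rceil$ sets $C_i$ from $\nu$. If $\sum_iF(C_i)\le4tk$, take as target $\mathbf 1_U/(4t)$, where $U$ is a uniformly random union of atoms. Otherwise take the target $0$. By (1), the target lies in $B_F(k)$.

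The first case has probability at least $\frac34$. Given $D>\delta$, the atom of $x_0$ contains no labeled vertex with probability at least $1-\ell\mathrm e^{-t\delta}\ge\frac34$. When both events occur, every learner has expected error at least $1/(8t)$. Hence $\Pr(D>\delta)\le16tR$, and so $\Pr(D>\delta)\le\min\{1,A/\delta\}$. Integrating over $\delta$ gives $\mathbb ED\le\varepsilon$. ∎

## 5 Small Hypergraph Cuts

The binary labelings with $F(C)\le k$ have label complexity $\Theta(d_F(k))$, by Lemma 4.2 and the argument of Lemma 4.1. This can be far below $\Lambda(B_F(k))$. For the single hyperedge $V$ with unit weight and $k=\frac14$, we have $d_H(k)=1$ but $\Lambda(B_H(k))\ge n/30$. Theorem 4.1 therefore does not settle the classification problem.

We show that small cuts create only linearly many atoms. As in Chazelle and Welzl [7], this leads to spanning trees which all of them cross rarely.

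Throughout this section, $k>0$ and $0<\varepsilon\le1$. Put $c=1$ for hypergraph cuts and $c=2$ for general cut functions, and let $d=d_F((c+\varepsilon)k)\ge1$.

**Lemma 5.1.** *Any $t\ge1$ sets $C_i$ with $F(C_i)\le k$ have at most $8dt/\varepsilon$ atoms.*

*Proof.* Contract each atom to a point, which does not increase $d_F$. For a hypergraph, also delete the hyperedges lying inside an atom. Let $N$ be the number of points and $m=d+1$. We may assume $N\ge m$.

For a hypergraph, let $g(P)$ be the weight of the hyperedges meeting $P$. In the general case, let $g=F/2$. Either way, $g$ is submodular and $F(A)=g(A)+g(\overline A)-g(V)$. For disjoint sets $P_1,\dots,P_p$ with union $U$ and any set $A$, we claim that
$$\sum_ig(P_i\setminus A)+g(A\cap U)\le\sum_ig(P_i)+F(A).\tag{5}$$
Indeed, put $Q_i=\overline A\cup P_1\cup\dots\cup P_i$. Then (5) is the sum of the submodular inequalities
$$g(P_i\setminus A)+g(Q_i)\le g(P_i)+g(Q_{i-1}),\qquad g(A\cap U)+g(V)\le g(A)+g(Q_p).$$

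*Building a partition.* Start with the partition $\{V\}$, and call a part large if it has at least $2m$ points. For each of the $2t$ sets $A\in\{C_i,\overline{C_i}\}$, let $U_A$ be the union of the large parts $P$ with $|P\cap A|\le|P|/2$. As long as some $A\cap U_A$ has at least $m$ points, remove these points from their parts and make them one new part.

All parts keep at least $m$ points, so the process stops, say with $L$ parts. By (5),
$$\sum_Pg(P)\le g(V)+(L-1)k.\tag{6}$$
At the end, a point of a large part which lies in no $A\cap U_A$ is on the strict majority side of every $C_i$ within that part. Each large part has at most one such point. Every $A\cap U_A$ has fewer than $m$ points, so $N\le2m(L+t)$.

*Counting the parts.* Each part $P$ has more than $d$ points, so it has a subset $S_P$ with $F(S_P)>(c+\varepsilon)k$. We show that $\sum_PF(S_P)\le cLk+tk$.

For a hypergraph this follows from (6), because $F(S_P)\le g(P)$ and $g(V)\le tk$. In the general case, put $S=\bigcup_PS_P$ and apply (5) to all parts with $A=\overline S$. Together with (6) and (1), this gives
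$$\sum_PF(S_P)\le\sum_PF(P)+F(S)\le2Lk+tk.$$
In both cases $\varepsilon L<t$, and so $N\le4mt/\varepsilon\le8dt/\varepsilon$. ∎

**Theorem 5.1.** *Let $\tau=1+32\,\varepsilon^{-1}d\ln^2n$. There is a tree mixture $G$ with*
$$\{C:F(C)\le k\}\subseteq\{C:\mathrm{cut}_G(C)\le\tau\}.$$
*The class on the right has VC dimension $O\big(\varepsilon^{-1}d_F((c+\varepsilon)k)\log^2n\big)$.*

*Proof.* By the minimax theorem, it suffices to show that $\mathrm{MST}(\rho_\nu)\le\tau$ for every probability measure $\nu$ on $\{C:F(C)\le k\}$. Define $\mathcal P_\delta$ as in (4) for the lengths $\rho_\nu$.

With positive probability, $\lceil2\ln n/\delta\rceil$ samples from $\nu$ separate all pairs at distance at least $\delta$. Lemma 5.1 thus gives $|\mathcal P_\delta|\le32d\ln n/(\varepsilon\delta)$. In (4), use this bound for $\delta\ge1/n$ and the bound $|\mathcal P_\delta|\le n$ otherwise. This yields $\mathrm{MST}(\rho_\nu)\le\tau$. The last claim follows from Lemma 4.2. ∎

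Theorem 5.1 gives no polynomial-time construction. We do not know whether the enlargement of $k$ or the logarithms can be removed.

## 6 Lower Bounds and Examples

**Submodular hyperedges.** We show that the order of $\alpha$ in Theorem 4.1, and hence in Theorems 2.1 and 3.1, is optimal. The example combines the dimension count of Smolensky [23] with the threshold argument of Kudekar et al. [17] for Reed–Muller codes.

We use the following theorem of Friedgut and Kalai [9]. There is an absolute constant $c_0$ such that, for every increasing event on $N$ independent bits which is invariant under a transitive permutation group, probability greater than $\varepsilon$ at bias $p$ implies probability greater than $1-\varepsilon$ at bias $p+c_0\ln(1/(2\varepsilon))/\ln N$, provided this bias is at most one.

**Theorem 6.1.** *For every $n=2^{2s+1}$ with $s\ge1$, there are a cut function $F$ on $n$ vertices and a radius $k$ with the following properties.*

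1. *$\Lambda(B_F(k))=O(n/\sqrt{\log n})$.*
2. *Let $H'$ be any graph or hypergraph on a superset of $V$, and let $B'$ be the restriction to $V$ of a ball $B_{H'}(k')$. If $B_F(k)\subseteq B'$, then $\Lambda(B')\ge n/12$.*

*Proof.* Let $V=\mathbb F_2^{2s+1}$. The polynomials of degree at most $s$ form a self-dual code of dimension $n/2$. Let $\mathrm{rk}(C)$ be the dimension of its restriction to $C$, and put $\mathrm{nul}(C)=|C|-\mathrm{rk}(C)$. Self-duality gives $\mathrm{nul}(C)=n/2-\mathrm{rk}(\overline C)$. Define the cut function
$$F(C)=\mathrm{rk}(C)+\mathrm{rk}(\overline C)-n/2=2\,\mathrm{rk}(C)-|C|.$$
An affine hyperplane has rank $\sum_{i\le s}\binom{2s}i$. Its value under $F$ is therefore
$$k:=\binom{2s}s=O\big(n/\sqrt{\log n}\big).$$

*Random sets have small nullity.* Let $S_p$ contain each vertex independently with probability $p$. Let $\pi(p)$ be the probability that adding $0$ to $S_p\setminus\{0\}$ increases the nullity. This event is increasing. It is invariant under the general linear group, which is transitive on $V\setminus\{0\}$.

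By translation invariance, $\frac d{dp}\mathbb E\,\mathrm{nul}(S_p)=n\pi(p)$. The function $\mathbb EF(S_p)=pn-2\,\mathbb E\,\mathrm{nul}(S_p)$ is symmetric about $p=\frac12$, so $\pi(\frac12)=\frac12$. The Friedgut–Kalai theorem now gives $\pi(p)\le\frac12(n-1)^{-(1/2-p)/c_0}$ for $p<\frac12$. Hence
$$\eta:=\mathbb E\,\mathrm{nul}(S_{1/2})=n\int_0^{1/2}\pi(p)\,dp=O(n/\log n).$$

*Proof of 1.* Let $X$ be shattered by sets with $F\le u$, and put $S=S_{1/2}$. Choose $C$, depending only on $S\cap X$, with $C\cap X=S\cap X$ and $F(C)\le u$. Rank and nullity are monotone, so
$$|S\cap C|\le\mathrm{rk}(C)+\mathrm{nul}(S)\le\tfrac12|C|+\tfrac12u+\mathrm{nul}(S).$$
A vertex contributes $\frac14$ to $\mathbb E\big[|S\cap C|-\frac12|C|\big]$ if it lies in $X$, and $0$ otherwise. Thus $d_F(u)\le2u+4\eta$. Lemma 4.2 gives $\Lambda(B_F(k))\le4k+8\eta$.

*Proof of 2.* The indicator of each affine hyperplane $C$ has an extension $f^C\in B_{H'}(k')$. Put $\rho(x,y)=\mathbb E|f^C_x-f^C_y|$ for a uniformly random hyperplane $C$. Distinct points of $V$ have distance at least $\frac12$.

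For $S\subsetneq V$, let $f_x=\min\{\frac12,\rho(x,V\setminus S)\}$. This function is $1$-Lipschitz for $\rho$, so every hyperedge $e$ of $H'$ satisfies
$$\max_ef-\min_ef\le\max_{x,y\in e}\rho(x,y)\le\mathbb E\big(\max_ef^C-\min_ef^C\big).$$
Hence $\mathrm{TV}_{H'}(f)\le k'$, and $f$ restricts to $\frac12\mathbf 1_S$ on $V$. So $B'$ contains $\frac12\mathbf 1_S$ for every $S\subseteq V$. The argument of Lemma 4.1 with $a=\frac12$ and $p=n$ gives $\Lambda(B')\ge n/12$. ∎

**Clique expansion.** The choice of the graph matters. Let $r$ be a multiple of $4$. Take disjoint sets $A_1,A_2$ of size $r/2$ and the hyperedge $A_1\cup A_2$. Attach $r$ new leaves $v$ to each $A_i$ by hyperedges $A_i\cup\{v\}$. All weights are one.

Cuts of value less than $r$ split neither $A_i$, so they are cuts of a tree. Since $n=3r$, it follows that $d_H(s)\le1+4s$ for all $s$. Lemma 4.2 gives $\Lambda(B_H(1))\le10$.

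The labeling which separates the two sides lies in $B_H(1)$. In the clique expansion with edge weights $w_e/|e|$, it has cut $r/4$, while isolating a leaf costs less than one. Apply Lemma 4.1 to the partition which isolates $r/4$ leaves. Every clique expansion ball containing $B_H(1)$ then has label complexity at least $r/48$. This quantifies the bias towards splitting off single vertices described in [14]. By Theorem 4.1, the graph $G_H$ avoids this loss.

**Individual labelings.** Let $H$ consist of all affine hyperplanes of $\mathbb F_2^q$ with unit weights, where $n=2^q\ge4$. Let $\mu$ be uniform and let the target be one hyperplane $C$. With high probability, $O(\log n)$ labels place both classes in every hyperedge other than $C$ and $\overline C$. Then $\mathbf 1_C$ is the unique interpolant of minimum total variation.

In contrast, the proof of Theorem 6.1 shows that every total variation ball of a graph or hypergraph containing all these targets has label complexity $\Omega(n)$. So hypergraph interpolation can do exponentially better on particular labelings than on the ball around them. Here it succeeds because hyperedges which the labels already cut cease to influence the solution.

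## References

[1] M. Adamczyk, R. Ueltzen, J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] S. Agarwal, K. Branson, S. Belongie. Higher order learning with graphs. *ICML*, 2006.

[3] F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.*, 2013.

[4] C. Beideman, K. Chandrasekaran, W. Wang. Deterministic enumeration of all minimum cut-sets and $k$-cut-sets in hypergraphs for fixed $k$. arXiv:2110.14815, 2021.

[5] A. Blum, S. Chawla. Learning from labeled and unlabeled data using graph mincuts. *ICML*, 2001.

[6] N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.

[7] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

[8] A. Frank, T. Király, M. Kriesell. On decomposing a hypergraph into $k$ connected sub-hypergraphs. *Discrete Appl. Math.*, 2003.

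[9] E. Friedgut, G. Kalai. Every monotone graph property has a sharp threshold. *Proc. AMS*, 1996.

[10] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] A. Guillory, J. Bilmes. Active semi-supervised learning using submodular functions. *UAI*, 2011.

[13] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.

[14] M. Hein, S. Setzer, L. Jost, S. S. Rangapuram. The total variation on hypergraphs – learning on hypergraphs revisited. *NIPS*, 2013.

[15] E. Ihler, D. Wagner, F. Wagner. Modeling hypergraphs by graphs with the same mincut properties. *Inform. Process. Lett.*, 1993.

[16] J. Kleinberg. Detecting a network failure. *FOCS*, 2000.

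[17] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory*, 2017.

[18] P. Li, O. Milenkovic. Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering. *ICML*, 2018.

[19] A. Müller, M. Scarsini. Some remarks on the supermodular order. *J. Multivariate Anal.*, 2000.

[20] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs; W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. Both in *J. London Math. Soc.*, 1961.

[21] OpenAI. The strong thin tree conjecture. Preprint, github.com/openai/math, 2026.

[22] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.

[23] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

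[24] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 2007.

[25] N. Veldt, A. Benson, J. Kleinberg. Hypergraph cuts with general splitting functions. *SIAM Review*, 2022.

[26] D. Zhou, J. Huang, B. Schölkopf. Learning with hypergraphs: clustering, classification, and embedding. *NIPS*, 2006.
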